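# A Short Proof of the Loss Bound for Online Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Online Hashing model of Huang, Yang and Zheng solves a small quadratic program for each incoming pair of samples, and its main guarantee bounds the cumulative similarity loss. We prove this guarantee without solving the program and without passing to its dual. One square shows that every feasible point costs at least the current similarity loss, up to scale, and optimality makes these costs telescope. The published statement needs one correction: the loss of the comparison matrix must enter through its positive part. We refute the uncorrected statement in two rounds, prove the corrected one with the original hypotheses and constants, and recover the uncorrected one whenever its original proof is valid. The same argument covers updates on several pairs at once, a case left open in the original paper.

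## 1 Introduction

Hashing speeds up similarity search by representing samples as short binary codes. When the samples arrive as a stream, the hash function has to be learned along the way. Online Hashing (OH) [1] does so with a passive-aggressive update [2]. Its main result [1, Theorem 2] bounds the total similarity loss in terms of the prediction loss of an arbitrary fixed matrix.

The existing analysis has two drawbacks.

- First, it depends on an explicit solution. The update is computed with Lagrange multipliers, an inequality weighted by the step sizes is derived, and the step sizes are then estimated from both sides to remove them again.
- Second, its last step enlarges the coefficient of a quantity that may be negative. As a result, the theorem is false as printed.

Our starting point is that the similarity loss is controlled by the *constraints* of the update, so there is no need to know where the optimum lies. This gives three contributions:

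1. A proof of the loss bound (Theorem 2) that uses no multiplier, step size or case distinction.
2. A counterexample to the printed statement (Proposition 3), and a valid bound that retains negative losses (Proposition 4).
3. The same bound for updates on several pairs (Theorem 5).

Sec. 2 discusses earlier proofs and Sec. 3 defines the model. Sec. 4.1 contains the whole proof of the main theorem, and Sec. 4.2 treats the sign. Sec. 5 gives the extensions and Sec. 6 concludes.

## 2 Related Work

Earlier analyses of such updates fall into three groups.

The first group works with the explicit step size. It originates with Crammer et al. [2], whose cost-sensitive PA-I algorithm already has the square-root margin and a bound of the form proved here. Huang et al. [1] adapted this argument to hashing, and Weng and Zhu [3] used it for a later hashing model. These proofs need the solution of the update in closed form.

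The second group uses duality. Shalev-Shwartz and Singer [4] bound the increase of a dual objective in each round and then apply weak duality. Orabona et al. [5] use Fenchel conjugates to obtain sharper mistake bounds for PA-I. Our Lemma 1 is a primal counterpart of the progress estimate in [4]. It requires no dual problem.

The third group treats the update as an implicit, or proximal, step [6], [7]. These papers prove regret bounds, which carry an additive term for each round. We borrow their optimality step: Eq. (6) below is the standard three-point inequality for proximal steps (see [7, Lemma 5.1]), and we include its proof. Telescoping a squared distance is also classical. Our contribution is to combine these with the feasibility estimate of Lemma 1, which gives the constants of [1] directly.

For several constraints in one round, Amit et al. [8] analyze updates with a shared slack variable. The use of a spectral norm to control a mini-batch, as in Theorem 5, appears in Takáč et al. [9].

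## 3 Online Model for Hash Function Learning

We recall the model of [1]. Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $[a]_+=\max\{a,0\}$.

### 3.1 Formulation

A matrix $W\in\mathbb R^{d\times r}$ assigns to $x\in\mathbb R^d$ the code $\operatorname{sgn}(W^{\top}x)\in\{-1,1\}^r$, where $\operatorname{sgn}(0)=1$. The initial matrix $W^1$ is arbitrary.

In round $t$, a pair $\mathbf x^t=[x_i^t,x_j^t]$ arrives with a label $s^t\in\{1,-1\}$. The current matrix $W^t$ gives it the codes $\mathbf h^t=[h_i^t,h_j^t]$. For thresholds $\alpha$ and $\beta r$ and the Hamming distance $\mathcal D_h$, the *similarity loss* is

$$
R_t=R(\mathbf h^t,s^t)=
\begin{cases}
[\mathcal D_h(h_i^t,h_j^t)-\alpha]_+, & s^t=1,\\
[\beta r-\mathcal D_h(h_i^t,h_j^t)]_+, & s^t=-1.
\end{cases}
$$

The learner selects target codes $\mathbf g^t\in\{-1,1\}^{r\times2}$ with zero similarity loss, taking $\mathbf g^t=\mathbf h^t$ if $R_t=0$. Our bounds hold for every selection rule. Put

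$$
\rho_t=\sqrt{R_t},\qquad A_t=\mathbf x^t(\mathbf g^t-\mathbf h^t)^{\top}.
$$

The *prediction loss*, written $H^t(W)-G^t(W)+\sqrt{R_t}$ in [1], is the affine function

$$
\ell^t(W)=\rho_t-\langle W,A_t\rangle .
$$

Since $\mathbf h^t$ is the sign pattern of $(W^t)^{\top}\mathbf x^t$, we have $\langle W^t,A_t\rangle=\langle (W^t)^{\top}\mathbf x^t,\mathbf g^t-\mathbf h^t\rangle\le0$. Hence

$$
\ell^t(W^t)\ge\rho_t. \tag{1}
$$

This is the only property of the codes that the proof uses.

### 3.2 Optimization

Fix $C>0$. The OH model defines $(W^{t+1},\xi^t)$ as the solution of

$$
\min_{W,\xi}\; J_t(W,\xi)=\|W-W^t\|^2+2C\xi
\qquad\text{s.t.}\quad \xi\ge\ell^t(W),\quad \xi\ge0. \tag{2}
$$

This is the criterion of [1, Sec. 3.1], with the objective doubled. The feasible set is nonempty, closed and convex, and $J_t$ has bounded sublevel sets on it, so the minimum is attained. If $R_t=0$, the solution is $(W^t,0)$.

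## 4 Analysis

As in [1, Theorem 2], we assume that for some $F>0$ and all $t$,

$$
\|A_t\|^2\le F^2\qquad\text{and}\qquad C\ge\rho_t/F^2. \tag{3}
$$

### 4.1 Bound for the Similarity Loss

**Lemma 1.** *Every feasible point $(W,\xi)$ of Criterion (2) satisfies $R_t\le F^2J_t(W,\xi)$.*

*Proof.* Let $y=\langle W-W^t,A_t\rangle$. Feasibility and Eq. (1) give $\xi\ge\ell^t(W^t)-y\ge\rho_t-y$. Since $(\rho_t-y)^2\ge0$,

$$
R_t=\rho_t^2\le y^2+2\rho_t(\rho_t-y)\le y^2+2\rho_t\xi. \tag{4}
$$

By Cauchy–Schwarz, Eq. (3) and $\xi\ge0$, the right side is at most $F^2\|W-W^t\|^2+2CF^2\xi$. ∎

**Theorem 2.** *Run OH on a finite or infinite sequence of labeled pairs satisfying Eq. (3). Then, for every $U\in\mathbb R^{d\times r}$,*

$$
\sum_t R_t\le F^2\Big(\|U-W^1\|^2+2C\sum_t[\ell^t(U)]_+\Big). \tag{5}
$$

*Proof.* The segment from the optimum $(W^{t+1},\xi^t)$ to the feasible point $(U,[\ell^t(U)]_+)$ is feasible. Parametrize it linearly by $\theta\in[0,1]$. Along it, $J_t$ has the form

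$$
J_t(W^{t+1},\xi^t)+b\,\theta+\|U-W^{t+1}\|^2\theta^2,
$$

and $b\ge0$ because the minimum is at $\theta=0$. Taking $\theta=1$ gives

$$
\|U-W^t\|^2+2C[\ell^t(U)]_+\ \ge\ J_t(W^{t+1},\xi^t)+\|U-W^{t+1}\|^2. \tag{6}
$$

By Lemma 1, $J_t(W^{t+1},\xi^t)\ge R_t/F^2$. Sum over $t\le n$, cancel the intermediate distances, and discard $\|U-W^{n+1}\|^2$. This proves Eq. (5) for $n$ rounds. All summands in Eq. (5) are nonnegative, so we may let $n\to\infty$. ∎

**Analysis.** The proof in [1] has four stages:

1. Solve Criterion (2) through its Lagrangian.
2. Substitute the solution into a squared distance and telescope.
3. Bound the resulting progress from below, on both branches of the clipped step size.
4. Bound the step size from above in the comparison term.

Of these, only the telescoping remains above. The proof does not even use the fact that $W^{t+1}-W^t$ is parallel to $A_t$. Each hypothesis in Eq. (3) is used once, in the last line of Lemma 1.

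### 4.2 The Sign of the Prediction Loss

This subsection is not needed for Theorem 2. It relates that theorem to the statement printed in [1], namely

$$
\sum_t R_t\le F^2\Big(\|U-W^1\|^2+2C\sum_t\ell^t(U)\Big). \tag{7}
$$

The two agree when the losses $\ell^t(U)$ are nonnegative, as hinge losses are. However, $\ell^t$ is defined in [1] without truncation, and then Eq. (7) can fail.

**Proposition 3.** *There are a run of OH using the target codes of [1] and a matrix $U$ such that Eq. (7) fails for $F=\max_t\|A_t\|$ and every $C$ allowed by Eq. (3).*

*Proof.* Take $d=3$, $r=4$, $\alpha=0$, $\varepsilon=0.01$, and

$$
W^1=\begin{pmatrix}
-\varepsilon&-\varepsilon&-\varepsilon&-\varepsilon\\
-\varepsilon&1&1&1\\
1&1&1&1
\end{pmatrix}.
$$

Present the similar pairs $[e_1,e_3]$ and $[2e_2,e_3]$, where the $e_k$ are the coordinate vectors. For $\alpha=0$, the rule of [1, Sec. 4] flips each disagreeing bit in the sample with the smaller absolute projection.

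In round 1, all four bits disagree, so $R_1=4$ and $A_1=e_1(2,2,2,2)$. The constraint involves only the first row of $W$, so the other rows do not change. In round 2, one bit disagrees, so $R_2=1$ and $A_2=e_2(4,0,0,0)$.

Thus $A_1$ and $A_2$ are orthogonal, both have norm $F=4$, and Eq. (3) allows every $C\ge1/8$. Also, $\ell^1(W^1)=2.08$ and $\ell^2(W^1)=1.04$. For $U=W^1+0.0975\,(A_1+A_2)$, we get

$$
\ell^1(U)=0.52,\qquad \ell^2(U)=-0.52.
$$

Whatever $C$ is, Eq. (7) now asserts that

$$
5\le16\cdot32\cdot0.0975^2=4.8672,
$$

which is false. For an infinite stream, append copies of the similar pair $[e_3,e_3]$, which add nothing to either side. ∎

The faulty step in [1] is the last one, which replaces $\tau^t\ell^t(U)$ by $C\ell^t(U)$. Here

$$
\tau^t=\min\{C,\ \ell^t(W^t)/\|A_t\|^2\}
$$

is the step size, and we set $\tau^t=C$ if $A_t=0$. The inequality preceding that step is correct, and it too follows from Lemma 1. The same calculation confirms that Algorithm 1 of [1] implements Criterion (2).

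**Proposition 4.** *We have $W^{t+1}=W^t+\tau^tA_t$. Under Eq. (3), for every $U$ and $n$,*

$$
\sum_{t\le n}R_t\le F^2\Big(\|U-W^1\|^2+2\sum_{t\le n}\tau^t\ell^t(U)\Big).
$$

*Proof.* Let $W'=W^t+\tau^tA_t$ and $\xi'=\ell^t(W')=\ell^t(W^t)-\tau^t\|A_t\|^2$. The definition of $\tau^t$ gives $\xi'\ge0$ and $\tau^t\xi'=C\xi'$. In particular, $(W',\xi')$ is feasible. Expanding about $W'$, we obtain for every $W$

$$
\|W-W^t\|^2+2\tau^t\ell^t(W)=J_t(W',\xi')+\|W-W'\|^2.
$$

If $(W,\xi)$ is feasible, the left side is at most $J_t(W,\xi)$, because $0\le\tau^t\le C$. Hence $W'=W^{t+1}$. Now put $W=U$, apply Lemma 1 to $(W',\xi')$, and sum over $t\le n$. ∎

Consequently, Eq. (7) holds over $n$ rounds whenever $\sum_{t\le n}(C-\tau^t)\ell^t(U)\ge0$. This is exactly the condition under which the last step in [1] is valid.

The sign also matters for bounds independent of the length of the stream. If some $U$ has $\ell^t(U)\le0$ in every round, Theorem 2 gives $\sum_tR_t\le F^2\|U-W^1\|^2$. The arXiv version of [1] draws this conclusion from $\sum_t\ell^t(U)=0$, which the example above shows to be insufficient. Some assumption on the stream is unavoidable, since a repeated dissimilar pair $[v,v]$ costs $\beta r$ in every round.

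## 5 Multi-Model and Multi-Pair Online Hashing

### 5.1 Several Models

In the multi-model method of [1], model $m$ runs OH on the set $S_m$ of rounds in which it is selected. Theorem 2 holds for each individual sequence, however that sequence was chosen. If Eq. (3) holds for all these updates, adding the bounds gives

$$
\sum_m\sum_{t\in S_m}R_{m,t}\le F^2\sum_m\Big(\|U_m-W_m^1\|^2+2C\sum_{t\in S_m}[\ell_m^t(U_m)]_+\Big)
$$

for arbitrary matrices $U_m$. Taking $U_m=U$ yields [1, Theorem 3], with the sign corrected and the dependence on $m$ made explicit.

### 5.2 Several Pairs

The conclusion of [1] leaves open a bound for updates on several pairs at once. Since our proof never solves the update, it applies to this case as well.

Suppose round $t$ supplies finitely many pairs, indexed by $k$ and all hashed by $W^t$. Define $R_{t,k}$, $\rho_{t,k}$, $A_{t,k}$ and $\ell^t_k$ as in Sec. 3.1. Obtain $W^{t+1}$ from

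$$
\min_{W,\xi}\;J_t(W,\xi)=\|W-W^t\|^2+2C\sum_k\xi_k
\qquad\text{s.t.}\quad\xi_k\ge\ell^t_k(W),\quad\xi_k\ge0\quad\text{for all }k.
$$

**Theorem 5.** *Suppose that, in every round, the Gram matrix $(\langle A_{t,k},A_{t,l}\rangle)_{k,l}$ has largest eigenvalue at most $F^2$, and that $C\ge\rho_{t,k}/F^2$ for all $k$. Then, for every $U$,*

$$
\sum_{t,k}R_{t,k}\le F^2\Big(\|U-W^1\|^2+2C\sum_{t,k}[\ell^t_k(U)]_+\Big).
$$

*Proof.* For a feasible point $(W,\xi)$, let $y_k=\langle W-W^t,A_{t,k}\rangle$. The eigenvalue hypothesis gives $\sum_ky_k^2\le F^2\|W-W^t\|^2$. Summing Eq. (4) over $k$ therefore gives $\sum_kR_{t,k}\le F^2J_t(W,\xi)$.

Now use the segment from the optimum to the feasible point $(U,([\ell_k^t(U)]_+)_k)$. As in Theorem 2, it yields Eq. (6) with $\sum_k[\ell^t_k(U)]_+$ in place of $[\ell^t(U)]_+$. Summing over $t$ completes the proof. ∎

With one pair per round, this is Theorem 2. With at most $p$ pairs and $\|A_{t,k}\|\le F_0$, the choice $F^2=pF_0^2$ always satisfies the eigenvalue hypothesis. If the matrices within each round are orthogonal, $F=F_0$ suffices.

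## 6 Conclusion & Discussion

The loss bound for OH rests on two facts. Feasibility forces each update to cost at least $R_t/F^2$, and optimality bounds the total cost in terms of any fixed matrix. Neither fact needs the solution of the update. The printed bound with untruncated losses is false, but it holds with unchanged hypotheses and constants once the positive part is taken. We have not studied whether multi-pair updates improve retrieval in practice.

## References

[1] L.-K. Huang, Q. Yang, and W.-S. Zheng, "Online hashing," *IEEE Trans. Neural Networks and Learning Systems*, vol. 29, no. 6, pp. 2309–2322, 2018. Statements and numbering refer to arXiv:1704.01897.

[2] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer, "Online passive-aggressive algorithms," *J. Machine Learning Research*, vol. 7, pp. 551–585, 2006.

[3] Z. Weng and Y. Zhu, "Online hashing with efficient updating of binary codes," in *AAAI*, 2020. arXiv:1911.12125.

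[4] S. Shalev-Shwartz and Y. Singer, "A primal-dual perspective of online learning algorithms," *Machine Learning*, vol. 69, pp. 115–142, 2007.

[5] F. Orabona, K. Crammer, and N. Cesa-Bianchi, "A generalized online mirror descent with applications to classification and regression," arXiv:1304.2994, 2013.

[6] B. Kulis and P. L. Bartlett, "Implicit online learning," in *ICML*, 2010.

[7] N. Campolongo and F. Orabona, "Temporal variability in implicit online learning," in *NeurIPS*, 2020. arXiv:2006.07503.

[8] Y. Amit, S. Shalev-Shwartz, and Y. Singer, "Online learning of complex prediction problems using simultaneous projections," *J. Machine Learning Research*, vol. 9, pp. 1399–1435, 2008.

[9] M. Takáč, A. Bijral, P. Richtárik, and N. Srebro, "Mini-batch primal and dual methods for SVMs," in *ICML*, 2013. arXiv:1303.2314.
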